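\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{weight}}

\title{A Short Proof of the Realizability Theorem\\ for Same-System Runoff Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Why can a runoff among tied winners make manipulation either harder or easier, and why can revoting do the same? Fitzsimmons, Hemaspaandra, and Hemaspaandra proved that manipulation, manipulation with a same-system runoff, and manipulation with a revoting runoff can have any of the eight combinations of membership in $\p$ and $\np$-completeness. This holds for weighted and for unweighted votes, and for election systems with polynomial-time winner problems. Their proof has sixteen cases. We prove the whole theorem with one election rule that has three switches, and one reduction from Partition. Like most of the systems in the original proof, the rule is artificial and depends on candidate names.
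\end{abstract}

\section{Introduction}

A natural response to a tied election is to run the same election system again on the tied winners. Each system $X$ thus poses three problems to a coalition that wants a given candidate to win. There may be a single round. There may be a runoff that reuses the ballots. Or there may be a runoff in which the coalition can vote anew.

The Realizability Theorem of Fitzsimmons, Hemaspaandra, and Hemaspaandra~\cite[Theorem~4.1]{FHH16} says that the complexities of these problems are independent. For any subset of the three, some system with a polynomial-time winner problem makes the problems in that subset $\np$-complete and puts the others in $\p$. The theorem holds both with and without voter weights.

The present paper gives a short proof. Our election rule sees the votes only through the sign of one integer, which we call the \emph{balance}. It is easy for the coalition to maximize or minimize the balance, and it is $\np$-hard to decide whether the coalition can make it zero. We introduce three special candidates, each of whom needs a zero balance in just one of the three problems.
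\begin{itemize}
\item The first needs a zero balance in the initial round, and always loses the runoff.
\item The second needs a nonnegative balance in the initial round and a nonpositive one in the runoff. This forces a zero only if the ballots are reused.
\item The third needs a nonpositive balance in the initial round. In the runoff she needs a positive balance and the presence of the second candidate. So she cannot win the runoff unless there is revoting, and then she needs an initial balance of zero.
\end{itemize}
Each of these three sources of hardness can be switched off without disturbing the other two. That yields all eight combinations, for weighted and unweighted votes at once. The only outside result we use is the $\np$-completeness of Partition.

\section{Related Work}

The closest work is the original proof~\cite{FHH16}, which is the only earlier proof we know of. (Our description and theorem numbers follow the arXiv version dated June 20, 2014.) Ten of its sixteen cases have their own election systems, which are then passed through a transformation, $\mathit{AlwaysWinners}$, to make the winner sets nonempty. The other six use Plurality, Veto, and variants of STV and Llull. Along the way the proof relies on the hardness of manipulating STV, the dichotomy theorem for scoring protocols, an algorithm for four-candidate weighted Llull, and new hardness proofs for Veto and Llull with runoffs. We need none of these. That paper's results on natural systems are of separate interest, and we do not reprove them.

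We do owe several ideas to that paper. It writes problem instances into candidate names, and it lets the winner set carry information to the runoff. It makes the two-round problems easy by having the initial winner lose the runoff (its Theorems~4.8 and~4.16). It forces an equality by imposing opposite inequalities in the two rounds (Theorem~4.17), and it detects revoting by requiring a tie and then a strict lead (Theorem~4.14). Our candidate $z$, who never loses, resembles the candidate added by $\mathit{AlwaysWinners}$. Our contribution is to drive all these devices by a single quantity, which serves with and without weights, and to arrange that each special candidate affects the complexity of just one problem. This is what removes the sixteen cases.

The complexity of manipulation was first studied by Bartholdi, Tovey, and Trick~\cite{BTT89}. Weighted coalitional manipulation, and the use of Partition to prove it hard, come from Conitzer, Sandholm, and Lang~\cite{CSL07}. Narodytska and Walsh~\cite{NW13} raised the question of revoting and proved an independence result for two-stage rules whose stages may use different systems. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR09} used candidate names to gather several sources of hardness into one system, in the setting of electoral control.

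\section{Preliminaries}

We use the model of~\cite{FHH16}. An election consists of a finite set $C$ of candidates, whose names are binary strings, and a finite multiset $V$ of votes, each a linear order on $C$. A weighted vote also has a positive integer weight, written in binary. An unweighted vote has weight~1. An election system $X$ maps each election to a set $X(C,V)\subseteq C$ of winners. Its winner problem is to decide, given $C$, $V$, and $p\in C$, whether $p\in X(C,V)$.

Constructive unweighted coalitional manipulation is the following problem.
\begin{description}
\item[Name:] $X$-CUCM.
\item[Given:] Candidates $C$, the list of the nonmanipulators' votes, the number of manipulators in unary, and a candidate $p\in C$.
\item[Question:] Can the manipulators vote so that $p$ is among the winners under $X$?
\end{description}
In $X$-CUCM-runoff, the goal is that $p$ be among the overall winners, who are determined as follows. A sole winner of the initial round wins overall. If there are two or more initial winners, $X$ is applied again to just those candidates, with every vote restricted to them, and the winners of this runoff win overall. $X$-CUCM-revoting differs only in that the manipulators may cast new votes in the runoff.

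The problems $X$-CWCM, $X$-CWCM-runoff, and $X$-CWCM-revoting are the weighted versions, in which the input gives the weight of each nonmanipulator and each manipulator. In either version, we call the single-round, runoff, and revoting problems \emph{Problems 1, 2, and 3}, respectively.

Partition asks, given positive integers $k_1,\dots,k_n$ in binary with $n\geq 1$, whether some choice of signs gives $\pm k_1\pm\cdots\pm k_n=0$. It is $\np$-complete~\cite{Kar72}.

\section{Results}

\subsection{Realizability Theorem}

Below, $H$ is the set of problems that are to be hard. Its eight values give the eight unweighted and the eight weighted cases of~\cite[Theorem~4.1]{FHH16}.

\begin{theorem}\label{t:main}
For every $H\subseteq\{1,2,3\}$ there is an election system $X_H$ whose winner problem is in $\p$, which has a winner whenever there is a candidate, and for which the following hold with both unweighted and weighted votes.
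\begin{enumerate}
\item For each $j\in\{1,2,3\}-H$, Problem $j$ for $X_H$ is in $\p$.
\item For each $j\in H$, Problem $j$ for $X_H$ is $\np$-complete.
\end{enumerate}
\end{theorem}

\subsection{The Election System}

We reserve the five names $0,00,000,0000,00000$ and refer to them as $z,m,p_1,p_2,p_3$. Every other candidate $c$ is \emph{ordinary}, and $\val(c)\geq 0$ is its name read as a binary numeral. Leading zeros are allowed, and the empty string has value~0. The \emph{balance} of an election $(C,V)$ with $z\in C$ is
\[
 s=\sum_{v\in V}\wt(v)\sum_{\text{ordinary }c\in C}\pm\val(c),
\]
where the sign is $+$ if $v$ ranks $c$ above $z$ and is $-$ otherwise. Note that a vote of weight $w$ counts exactly as $w$ identical unweighted votes do.

\begin{definition}\label{d:system}
The winners of $(C,V)$ under $X_H$ are as follows. If $z\notin C$, all candidates win. If $z\in C$, then $z$ and all ordinary candidates in $C$ win, $m$ does not win, and each $p_i\in C$ wins exactly when its condition below holds.
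\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
 & if $m\in C$ & if $m\notin C$\\ \hline
$p_1$ & $1\in H$ and $s=0$ & never\\
$p_2$ & $s\geq 0$ & $2\in H$ and $s\leq 0$\\
$p_3$ & $s\leq 0$ & $3\in H$ and $p_2\in C$ and $s>0$
\end{tabular}
\end{center}
\end{definition}

The marker $m$ is what lets the rule act differently in the two rounds. Of course, an input may lack $m$ from the start, and the proof covers such inputs too.

\subsection{Proof of the Realizability Theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The balance can be computed in polynomial time, so the winner problem is in $\p$. All the manipulation problems are therefore in $\np$: guess the manipulators' votes and run the rounds. The winner set is $C$ or contains $z$, so it is nonempty when $C$ is.

Consider an instance, weighted or not. If $z\notin C$, the answer to all three problems is yes. So let $z\in C$. The answer is then yes if $p$ is $z$ or ordinary, and no if $p=m$. This leaves $p\in\{p_1,p_2,p_3\}$.

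Let $S$ be the set of initial-round balances that the manipulators can bring about, and let $s\in S$ be the one they choose. If $p$ wins the initial round then so does $z$, and a runoff is held. The runoff excludes $m$ and includes $z$ and all ordinary candidates of $C$. The balance depends only on how the voters order $z$ and the ordinary candidates. Hence the runoff's balance $t$ equals $s$ without revoting, and with revoting it can be any element of $S$, whatever $s$ was.

The following table gives the exact condition under which $p$ wins. Commas mean ``and.''
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cc|l|l|l}
 & $p$ & Problem 1 (single round) & Problem 2 (runoff) & Problem 3 (revoting)\\ \hline
 & $p_1$ & \fbox{$1\in H$, $s=0$} & never & never\\
$m\in C$ & $p_2$ & $s\geq 0$ & \fbox{$2\in H$, $s=0$} & $2\in H$, $s\geq 0$, $t\leq 0$\\
 & $p_3$ & $s\leq 0$ & never & \fbox{$3\in H$, $p_2\in C$, $s=0$, $t>0$}\\ \hline
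 & $p_1$ & never & never & never\\
$m\notin C$ & $p_2$ & $2\in H$, $s\leq 0$ & $2\in H$, $s\leq 0$ & $2\in H$, $s\leq 0$, $t\leq 0$\\
 & $p_3$ & $3\in H$, $p_2\in C$, $s>0$ & never & never
\end{tabular}
\end{center}
Column~1 restates Definition~\ref{d:system}. Column~3 adds to Column~1 the definition's condition for elections without $m$, applied to the runoff. For $p_3$ that condition requires $p_2$ to have won the initial round. When $m\in C$ this requires $s\geq 0$, which together with $s\leq 0$ gives $s=0$. When $m\notin C$ it requires $s\leq 0$, which contradicts $s>0$. Finally, Column~2 is Column~3 with $t=s$.

Both parts of the theorem can now be read off.
\begin{itemize}
\item Let $j\notin H$. Then the boxed condition in Column~$j$ is false. Apart from tests on $H$ and $C$, every other entry in that column is ``never'' or imposes one inequality on $s$ and at most one on $t$. Some element of $S$ satisfies such an inequality if and only if $\min S$ or $\max S$ does. The manipulators attain $\min S$ by all ranking $z$ first, and $\max S$ by all ranking $z$ last. So Problem~$j$ is in $\p$.

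\item Let $j\in H$. Given a Partition instance $k_1,\dots,k_n$, let $C$ consist of the five reserved candidates and $c_1,\dots,c_n$, where the name $c_i$ is $i$ zeros followed by the binary numeral for $k_i$. The $c_i$ are distinct and ordinary, and $\val(c_i)=k_i$. Take $p=p_j$, no nonmanipulators, and one manipulator, of weight~1. She can place each $c_i$ on either side of $z$, so
\[
 S=\{\pm k_1\pm\cdots\pm k_n\}.
\]
The boxed condition in Column~$j$ applies. Since $j\in H$, $p_2\in C$, and $\max S>0$, it can be met if and only if $0\in S$, that is, if and only if the Partition instance has a solution. So Problem~$j$ is $\np$-complete.\qedhere
\end{itemize}
\end{proof}

We mention two features of the original proof that are not part of the theorem's statement and that ours retains. First, the polynomial-time algorithms find a successful manipulation whenever there is one. Second, the weighted hardness results hold for a fixed number of candidates, here six. To see this, replace $c_1,\dots,c_n$ in the reduction by the one ordinary candidate named~$1$, and use $n$ manipulators with weights $k_1,\dots,k_n$. The set $S$ is unchanged.

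\section{Conclusions and Open Problems}

All sixteen cases of the Realizability Theorem follow from one contrast: a signed sum is easy to maximize or minimize, while deciding whether it can be made zero is $\np$-complete. A runoff can turn two inequalities into an equation or can make an equation irrelevant, and revoting changes which of these happens.

The systems $X_H$ treat voters symmetrically, but they are not neutral, since they read candidate names. Is there an equally short construction that uses only neutral systems? Our proof also says nothing about the question, posed in~\cite{FHH16}, of whether weighted runoff manipulation and weighted revoting manipulation differ in complexity for some natural system.

\end{document}
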